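\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cf}{\varphi}
\newcommand{\eps}{\varepsilon}
\title{Certificates Are Not Needed:\\
Short Proofs of Nuisance Retention in Gaussian-Regularized JEPAs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Xu's global counterexamples for Gaussian-regularized JEPAs can be proved
by hand. We give short, self-contained proofs of both main theorems, with
the original models, frequency grids, batch sizes, and weights.
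In the four-state model, no scene-only encoder is even a local minimizer.
One Taylor expansion and the positivity of the Fej\'er kernel replace an
interval computation over 154 rectangles.
In the whitened 512-dimensional model, one inequality for the
direction-averaged characteristic function replaces the scene Gram matrix,
the certified hypergeometric evaluations, and the polar decomposition.
It also improves the lower bounds on nuisance fraction and cross-modal
error by a factor of ten.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Excluding an encoder from the set of optima can be much easier than
evaluating its loss. It is enough to find one direction in which the loss
decreases, or one statistic that keeps the output far from its target.

A joint-embedding predictive architecture (JEPA) with Gaussian
regularization asks views of a scene to agree and asks its outputs to look
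Gaussian. Xu showed that the second demand can override the first
\citep[Theorems 1 and 2]{xu}. In two explicit models, every global optimum
encodes variation that is drawn afresh in each view.

Both of the original proofs are computer-assisted. The first covers the
scene-only encoders by 154 rectangles and encloses a 17-node trigonometric
sum on each. The second encloses a hypergeometric series at 17 nodes and
more than 500 distances, and then passes from scene-only encoders to
general ones by a perturbation estimate. Our arguments omit these steps.
They use Taylor's formula, the inequalities of Jensen and Cauchy--Schwarz,
and a few displayed closed-form constants.

We give two proofs.

\noindent\textbf{Instability of every scene-only encoder.}
In the four-state model, adding a small multiple of the nuisance lowers the
loss of any scene-only encoder. No comparator and no lower bound on the loss
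are required. The same computation covers all variants of the theorem in
\citep[Theorem 4]{xu}.

\noindent\textbf{A direct nuisance bound under whitening.}
In the 512-dimensional model, a whitened encoder with little nuisance has
small outputs on half of the population. Its random projections are then
far from Gaussian. This gives a nuisance fraction above \(0.0015\), in
place of \(0.00015\).

\section{Related work}
\label{sec:related}
\subsection{Uniqueness up to rotation and its counterexamples}
Balestriero and LeCun derive cross-modal alignment from uniqueness of the
optimum up to rotation \citep{goodviews}. They prove uniqueness for
whitened prediction with a spectral gap and leave it as an assumption under
Gaussian regularization. Their Theorem 3 converts retained nuisance into
alignment error, and the last step of our second proof is of the same kind.

The models and theorems treated here are due to Xu \citep{xu}. We also keep
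several of Xu's ideas: attainment by coercivity, periodicity, or
compactness; the swap and rearrangement that give a second minimizer; the
cube as a comparator; and the observation that frequent scenes have short
whitened embeddings. What we replace is the main step of each proof, which
forces nuisance into the optimum. We assume no lemma or numerical value
from that paper. Later work cites these counterexamples and studies other
failures, including degenerate hard-whitened objectives \citep{li} and
loss of task information \citep{fail}. We know of no other proof of either
theorem.

\subsection{Gaussian matching, splitting, and random projections}
The regularizer is the Epps--Pulley (EP) statistic \citep{ep}, applied to
random projections as in LeJEPA \citep{lejepa}. Liu, Wu, and Wang use the
second-order effect of splitting a particle as a descent criterion,
including for kernel discrepancies \citep{splitting}. Our first proof
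computes such a second-order term. The classical nonnegativity of the
Fej\'er kernel \citep[Chapter I]{katznelson} then determines its sign at
all scene-only encoders simultaneously.

Random projections of a high-dimensional vector resemble a Gaussian scale
mixture governed by the length of the vector \citep{df,dhv}. Our second
proof uses a one-sided, averaged form of this principle, which we derive
from the polar coordinates of a Gaussian vector.

\section{Scenes, nuisance, and the Gaussian term}
\label{sec:objectives}
An observation consists of a scene \(S\) and an independent nuisance \(U\).
An encoder is a function of \((S,U)\). It is \emph{scene-only} if it does
not depend on \(U\).

Put \(g(t)=e^{-t^2/2}\). Each model comes with a finite frequency measure
\(\nu\). We write \(\norm f^2=\int|f|^2\,d\nu\), and use \(|\cdot|\) for
Euclidean length. The EP statistic of \(n\) real outputs with empirical
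characteristic function \(\widehat\cf\) is \(n\norm{\widehat\cf-g}^2\).
If the outputs are iid with characteristic function \(\cf\), then
\(\widehat\cf(t)\) has mean \(\cf(t)\) and variance \((1-|\cf(t)|^2)/n\).
The expected statistic is therefore
\begin{equation}
 R_n(\cf)=n\norm{\cf-g}^2+\int(1-|\cf|^2)\,d\nu .
 \label{eq:iid}
\end{equation}

\section{A small split improves every scene-only encoder}
\label{sec:scalar}
In the first model, \(S\) and \(U\) are independent uniform signs.
An encoder \(x\in\R^4\) lists its values at
\((1,1),(1,-1),(-1,1),(-1,-1)\). We regard it as a random variable with
characteristic function \(\cf_x\). With \(s=(1,1,-1,-1)\), the prediction
term is
\[
 P(x)=\frac14\sum_{i,j}\frac{1+s_is_j/2}{16}\,(x_i-x_j)^2 .
\]
The frequency measure is
\begin{equation}
 \nu=\frac58\sum_{j=-8}^{8}c_j\,g(t_j)\,\delta_{t_j},\qquad
 t_j=\frac{5j}8,\qquad c_{\pm8}=\frac12,\quad c_j=1\ (|j|<8).
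 \label{eq:grid}
\end{equation}
The objective, on \(X_0=\{x:\E x=0\}\), is
\begin{equation}
 F(x)=P(x)+\frac1{49}R_{1024}(\cf_x).
 \label{eq:scalar}
\end{equation}

\begin{theorem}[Split minimizers outside one sign orbit]
\label{thm:scalar_primary}
The objective \eqref{eq:scalar} has a global minimizer on \(X_0\).
No local minimizer, and hence no global minimizer, is scene-only.
If \(x\) is a global minimizer, then swapping its two values within a
suitable scene gives a global minimizer different from both \(x\) and
\(-x\).
\end{theorem}

This is \citep[Theorem 1]{xu}, together with the statement about local
minimizers.

\paragraph{Why a local computation suffices.}
Let \(x\) be scene-only. Passing to \(x+\eps U\) adds \(\eps^2/2\) to the
prediction term and multiplies \(\cf_x(t)\) by \(\cos\eps t\).
This damping improves the Gaussian fit when
\(\int t^2|\cf_x|^2\,d\nu\) exceeds \(\int t^2g^2\,d\nu\).
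For two equally likely values, \(|\cf_x(t)|^2=\cos^2at\) for some \(a\).
Fej\'er's inequality puts the first integral above \(0.549\) for every
\(a\), while the second is below \(0.484\). This margin outweighs the
prediction cost. Appendix~\ref{app:scalar} contains the complete proof.

\section{Two frequent scenes force nuisance under whitening}
\label{sec:highdim}
In the second model, \(k=512\). Scenes 1 and 2 have probability \(1/4\)
each, and 511 further scenes have probability \(1/1022\) each.
The nuisance \(U\) is uniform on \(\{-1,1\}^k\). An encoder
\(h(S,U)\in\R^k\) is \emph{whitened} if \(\E h=0\) and
\(\E hh^\top=I_k\). Its nuisance fraction is
\[
 u(h)=\frac1k\,\E\bigl|h-\E[h\mid S]\bigr|^2 .
\]
The \emph{linear class} consists of the encoders \(W(r(S),U)\) with
\(W\in\R^{k\times2k}\) and \(WW^\top=I_k\). Here the coordinates of \(r\)
form an orthonormal basis of the centered functions of \(S\).

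A batch has 256 iid scenes, each viewed with eight independent nuisances,
for a total of \(M=2048\) outputs. Let \(\theta\) be an independent uniform
unit vector, and let \(\widehat\cf_\theta\) be the empirical characteristic
function of the \(M\) projections \(\theta^\top h\).
The frequency measure is now
\begin{equation}
 \nu=\frac3{16}\sum_{j=0}^{16}d_j\,g(t_j)\,\delta_{t_j},\qquad
 t_j=\frac{3j}{16},\qquad d_0=d_{16}=1,\quad d_j=2\ (0<j<16).
 \label{eq:pooledgrid}
\end{equation}
With the expectation taken over both batch and direction, the objective is
\begin{equation}
 F(h)=\frac54u(h)+\frac1{50}\bar R(h),\qquad
 \bar R(h)=M\,\E\norm{\widehat\cf_\theta-g}^2 .
 \label{eq:high}
\end{equation}

\begin{theorem}[Nuisance in every whitened optimum]
\label{thm:high}
Minimize \eqref{eq:high} either over all whitened encoders or over the
linear class. The minimum is attained, and each global minimizer has
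\(u(h)>0.0015\). If two global minimizers \(h_1,h_2\) are evaluated on one
scene with independent nuisances, then
\[
 \min_{Q\in O(k)}\frac1k\,\E|h_1-Qh_2|^2>0.003 .
\]
\end{theorem}

This is \citep[Theorem 2]{xu} with both constants multiplied by ten.

\paragraph{Why the averaged projection suffices.}
Whitening limits the conditional mean of \(h\) on either frequent scene to
squared length 3, although \(\E|h|^2=512\). When \(u\) is small, the
projection \(\theta^\top h\) therefore resembles an equal mixture of a
point mass at zero and a Gaussian of variance two. The characteristic
function of that mixture exceeds \(g\) by
\((1+g^2)/2-g=(1-g)^2/2\). Jensen's inequality turns this description into
a lower bound for every whitened encoder, with an error linear in \(u\).
As a result, \(u\leq0.0015\) forces \(F>1.4\), whereas the cube \(h=U\) has
\(F<1.4\). Appendix~\ref{app:highdim} contains the complete proof.

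\section{Implications and scope}
\label{sec:implications}
The scalar failure is local as well as global: the loss has negative
curvature in the same direction \(U\) at every scene-only encoder.
The high-dimensional nuisance bound uses only two facts about the scene
law, namely that it is finite and has two atoms of mass \(1/4\). The number
and probabilities of the other scenes play no role.

Our proofs do not compute the objective gaps reported in \citep{xu}, since
neither theorem requires them. We do not revisit that paper's supplementary
perturbation and single-batch results or its readout experiments.

\section{Conclusion}
\label{sec:conclusion}
Each counterexample has an elementary cause. A two-point law has too much
Fourier mass away from zero, so splitting its atoms helps. Under whitening,
frequent scenes lie near the origin, and only nuisance can spread them out.
These two facts prove the theorems at their original parameters.

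\appendix
\section{Full proof for the four-state model and its variants}
\label{app:scalar}
We treat the family
\begin{equation}
 F(x)=P(x)+\gamma\norm{\cf_x-g}^2+\alpha\int(1-|\cf_x|^2)\,d\nu,
 \qquad \alpha\geq0,\quad \gamma\geq16+17\alpha,
 \label{eq:family}
\end{equation}
where \(\nu\) is the grid \eqref{eq:grid} or the continuous measure
\(g(t)\,dt\). By \eqref{eq:iid}, Theorem~\ref{thm:scalar_primary} concerns
the grid with \(\gamma=1024/49\) and \(\alpha=1/49\).
The two passages marked \emph{Variant} are not needed for that theorem.

\subsection{Two frequency moments}
\begin{lemma}[Moment gap]
\label{lem:moments}
For every \(a\in\R\),
\[
 \int t^2\cos^2(at)\,d\nu>0.549,\qquad \int t^2g^2\,d\nu<0.484 .
\]
\end{lemma}
\begin{proof}
On the grid, an even function \(f\) satisfies
\[
 \int t^2f\,d\nu=\frac{125}{256}\sum_{j=1}^8w_jf(t_j),\qquad
 w_j=c_j\,j^2e^{-25j^2/128}.
\]
The weights \(w_1,\dots,w_4\) exceed \(0.8,\ 1.6,\ 0.4,\ 0.7\),
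respectively. Expanding a square gives Fej\'er's inequality in the form
\[
 0\leq\Bigl|\sum_{\ell=0}^ne^{2i\ell z}\Bigr|^2
 =4\sum_{j=1}^n(n+1-j)\cos^2(jz)-(n^2-1).
\]
Put \(C_j=\cos^2(at_j)\). The choices \((n,z)=(4,at_1)\) and \((2,at_2)\)
give
\[
 4C_1+3C_2+2C_3+C_4\geq\frac{15}4,\qquad 2C_2+C_4\geq\frac34 .
\]
One fifth of the first inequality plus one half of the second is
\[
 0.8\,C_1+1.6\,C_2+0.4\,C_3+0.7\,C_4\geq\frac98 .
\]
So the first integral is at least
\(\frac{125}{256}\cdot\frac98>0.549\). The second is at most
\[
 \frac{125}{256}\sum_{j=1}^8j^2e^{-75j^2/128}
 <\frac{125}{256}\,(0.557+0.384+0.047+0.002)<0.484,
\]
where \(0.002\) bounds the terms with \(j\geq4\) together.

\emph{Variant.} For the continuous measure, the first integral equals
\(\sqrt{\pi/2}\,[1+(1-4a^2)e^{-2a^2}]\), which is at least
\(\sqrt{\pi/2}\,(1-2e^{-3/2})>0.6\). The second equals
\(\sqrt{2\pi/27}<0.484\).
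\end{proof}

\subsection{Splitting, attainment, and the second minimizer}
\begin{theorem}[Scalar instability and nonuniqueness]
\label{thm:scalar}
The conclusions of Theorem~\ref{thm:scalar_primary} hold for every
objective \eqref{eq:family}, both on \(X_0\) and on \(\R^4\).
\end{theorem}
\begin{proof}
Expanding the prediction term and using \((\E Sx)^2\leq\Var x\) gives
\begin{equation}
 P(x)=\tfrac12\Var x-\tfrac14(\E Sx)^2\geq\tfrac14\Var x .
 \label{eq:P}
\end{equation}

\emph{Splitting.} A scene-only encoder has the form \(x=m+aS\), so
\(|\cf_x(t)|^2=\cos^2at\). The encoder \(x+\eps U\) has the same mean,
prediction term \(P(x)+\eps^2/2\), and characteristic function
\(\cf_x(t)\cos\eps t\). Since \(\cos\eps t=1-\eps^2t^2/2+O(\eps^4t^4)\),
\[
 F(x+\eps U)-F(x)=\frac{\eps^2}2(1-K)+O(\eps^4),\qquad
 K=\int t^2\bigl[2(\gamma-\alpha)|\cf_x|^2-2\gamma g\re\cf_x\bigr]d\nu .
\]
By \(2g\re\cf_x\leq|\cf_x|^2+g^2\) and Lemma~\ref{lem:moments},
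\[
 K\geq0.549(\gamma-2\alpha)-0.484\gamma
 =0.065\gamma-1.098\alpha\geq1.04 .
\]
Thus \(x\) is not a local minimizer.

\emph{Attainment.} The function \(F\) is continuous and
\(F\geq P\geq\frac14\Var x\). It therefore attains its minimum on \(X_0\).

\emph{The second minimizer.} A global minimizer \(x\) is not scene-only.
By symmetry, suppose \(x_1\neq x_2\). By \eqref{eq:P}, \(F\) depends only
on the law of \(x\) and on \(\E Sx\). Hence \(x'=(x_2,x_1,x_3,x_4)\) is a
global minimizer, and \(x'\neq x\). If \(x'=-x\), then \(x=(b,-b,0,0)\)
with \(b\neq0\). But \((b,0,-b,0)\) has the same law and a smaller
prediction term, which is a contradiction.

\emph{Variant.} For attainment on \(\R^4\), take a minimizing sequence.
Its variances are bounded, so it remains to bound its means. On the grid,
\(F\) is unchanged by adding \(16\pi/5\) to all coordinates, which
suffices. For the continuous measure, a translation changes only the term
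\(-2\gamma\int g\re\cf_x\,d\nu=-2\gamma\sqrt\pi\,\E e^{-x^2/4}\).
If all coordinates have one sign, moving them toward zero lowers this term.
We may thus assume \(\min_ix_i\leq0\leq\max_ix_i\), and the means are again
bounded.
\end{proof}

Theorem~\ref{thm:scalar} contains \citep[Theorem 4]{xu}. The deterministic
objectives there have \(\alpha=0\) and \(\gamma\geq16\). The objectives
with batch size \(N\) have \(\gamma=\alpha N\) and assume
\(0.017\gamma-2.51\alpha>0.3025\), which implies \(\gamma>17+147\alpha\).

\section{Full proof for the whitened model}
\label{app:highdim}
Here \(\nu\) is the measure \eqref{eq:pooledgrid}. Let \(Z\) be a standard
Gaussian vector in \(\R^k\), independent of the data, and set
\(\theta=Z/|Z|\) and \(\rho=|Z|/\sqrt k\). Then \(\theta\) is uniform and
independent of \(\rho\), with \(\E\rho^2=1\) and \(\Var(\rho^2)=2/k\).

\subsection{A lower bound for every whitened encoder}
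\begin{lemma}[Averaged characteristic function]
\label{lem:average}
Let \(h\) be whitened and put \(\Phi(t)=\E\cos(t\theta^\top h)\), averaged
over \(\theta\), \(S\), and \(U\). For \(t\geq0\),
\begin{equation}
 \frac{(1-g)^2}2\leq\Phi-g+\frac{t+7t^2/4}k+\frac{u(h)\,t^2}2 .
 \label{eq:average}
\end{equation}
\end{lemma}
\begin{proof}
For \(s\in\{1,2\}\) and a unit vector \(v\), whitening and
Cauchy--Schwarz give
\[
 \tfrac14\,v^\top\E[h\mid S=s]
 =\E\bigl[(v^\top h)(\mathbf1_{S=s}-\tfrac14)\bigr]\leq\tfrac{\sqrt3}4 .
\]
Hence \(|\E[h\mid S=s]|^2\leq3\). Let \(q=|h|^2/k\), and let \(m\) be its
conditional mean on the event \(S\in\{1,2\}\), which has probability
\(1/2\). Decomposing \(h\) into its scene mean and the residual gives
\(m\leq3/k+2u(h)\). Since \(\E q=1\), the conditional mean on the
complementary event is \(2-m\). Jensen's inequality on each event yields
\begin{equation}
 \E g^q\geq\frac{g^m+g^{2-m}}2\geq\frac{1+g^2}2-\frac{mt^2}4 .
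 \label{eq:jensen}
\end{equation}

Next put \(Y=\theta^\top h\), so that \(\E Y^2=1\). Given \(h\), the
variable \(\rho Y=Z^\top h/\sqrt k\) is centered Gaussian with variance
\(q\). Thus \(\E\cos(t\rho Y)=\E g^q\). Taylor's formula gives
\[
 \cos(t\rho Y)\leq\cos(tY)+(1-\rho)\,tY\sin(tY)+\tfrac12(1-\rho)^2t^2Y^2 .
\]
Here \(\rho\) is independent of \(Y\), and \(\E\rho^2=1\) implies
\[
 0\leq\E(1-\rho)=\tfrac12\E(1-\rho)^2\leq\tfrac12\E(1-\rho^2)^2=\tfrac1k .
\]
Taking expectations gives \(\E g^q\leq\Phi+(t+t^2)/k\). Combine this with
\eqref{eq:jensen} and the bound on \(m\), and subtract \(g\).
\end{proof}

\subsection{Norms on the frequency grid}
\begin{lemma}[Grid estimates]
\label{lem:norms}
We have
\[
 \norm1^2\leq6,\quad \norm t<2.2,\quad \norm{t^2}<3.7,\quad
 \norm{t^4}^2<451,\quad \norm{(1-g)^2}>0.41 .
\]
\end{lemma}
\begin{proof}
The identity \(\frac3{16}\sum_jd_j=6\) gives the first bound. It also gives
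\(\norm{t^n}^2\leq6\max_t t^{2n}g(t)=6(2n/e)^n\), and hence the next three.

The square of the last norm is the trapezoidal sum of \(f=g(1-g)^4\) on
\([-3,3]\) with step \(3/16\). The binomial theorem gives
\[
 \int_\R f\,dt=\sqrt{2\pi}
 \Bigl(1-\frac4{\sqrt2}+\frac6{\sqrt3}-\frac4{\sqrt4}+\frac1{\sqrt5}\Bigr)
 >0.2077 .
\]
The region \(|t|>3\) contributes at most
\(2\int_3^\infty(t/3)g\,dt=\frac23e^{-9/2}<0.008\).
On each cell of the grid, \(f\) differs from the average of its two endpoint
values by at most half its variation on that cell. The trapezoidal error is
therefore at most \(3/32\) times the total variation of \(f\).
On each half-line, \(f\) rises from zero to its maximum \(4^4/5^5\) and
falls back to zero. So the error is at most
\(\frac3{32}(4/5)^5<0.031\), and the sum exceeds
\(0.2077-0.008-0.031>0.41^2\).
\end{proof}

\subsection{Comparison with the cube}
\begin{proof}[Proof of Theorem~\ref{thm:high}]
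\emph{Attainment.} There are finitely many observations, each of positive
probability, so the whitened encoders form a compact set. Since
\((r(S),U)\) is centered with identity covariance, the linear class is a
compact subset. Both sets contain \(h=U\), and \(F\) is continuous.
Both minima are therefore attained and are at most \(F(U)\).

\emph{The cube.} For \(h=U\) and fixed \(\theta\), the \(M\) projections
are iid with characteristic function
\(\cf_\theta(t)=\prod_i\cos(t\theta_i)\), while
\(g(t)=\prod_ig(t\theta_i)\). Both \(\cos z\) and \(g(z)\) have modulus at
most one and lie between \(1-z^2/2\) and \(1-z^2/2+z^4/8\).
Replacing one factor at a time and applying Cauchy--Schwarz, we obtain
\[
 |\cf_\theta(t)-g(t)|^2\leq\frac{t^8}{64}\Bigl(\sum_i\theta_i^4\Bigr)^2
 \leq\frac{t^8}{64}\sum_i\theta_i^6 .
\]
Also \(15=\E Z_i^6=k^3\,\E\rho^6\,\E\theta_i^6\geq k^3\,\E\theta_i^6\).
By \eqref{eq:iid} and Lemma~\ref{lem:norms},
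\[
 \bar R(U)\leq\frac{15M}{64k^2}\norm{t^4}^2+\norm1^2
 \leq\frac{15\cdot451}{8192}+6<7 .
\]
Since \(u(U)=1\), this gives \(F(U)<5/4+7/50<1.4\).

\emph{The nuisance bound.} Let \(h\) be any whitened encoder with
\(F(h)\leq1.4\). This includes the minimizers in both classes.
Each pooled output has the law of \(h(S,U)\), so
\(\E\re\widehat\cf_\theta=\Phi\). Jensen's inequality gives
\[
 \norm{\Phi-g}^2\leq\frac{\bar R(h)}M\leq\frac{70}{2048}<0.185^2 .
\]
The left side of \eqref{eq:average} is nonnegative, so we may take norms
there. The triangle inequality and Lemma~\ref{lem:norms} yield
\[
 0.205<0.185+\frac{2.2+\frac74\cdot3.7}{512}+\frac{3.7}2\,u(h)
 <0.202+2u(h).
\]
Hence \(u(h)>0.0015\).

\emph{Alignment.} Put \(y_i=\E[h_i\mid S]\). Given \(S\), the residuals
\(h_1-y_1\) and \(h_2-y_2\) are centered and independent. For every
\(Q\in O(k)\), it follows that
\[
 \frac1k\,\E|h_1-Qh_2|^2=\frac1k\,\E|y_1-Qy_2|^2+u(h_1)+u(h_2)
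 \geq u(h_1)+u(h_2)>0.003 .\qedhere
\]
\end{proof}

\end{document}
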